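# How Much of the Data Must an Online Change Point Detector Read?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the computational cost of detecting a change in the mean of independent sub-Gaussian observations. The variance factor $\sigma^2$ is known, both means are unknown, and the jump $\kappa$ is at most $2\sigma$. Under a signal-to-noise condition, Yu, Madrid Padilla, Wang and Rinaldo detect a change after $\Delta$ observations with delay $O\{\sigma^2\kappa^{-2}\log(\Delta/\alpha)\}$ and error probabilities $\alpha$. They did not expect this to be possible in linear time. We show that, for $\alpha\le1/4$ and $n\gtrsim\log(1/\alpha)$, the least expected cost of this guarantee over $n$ pre-change steps is of order
$$n\,\frac{\log\log n+\log(1/\alpha)}{\log n+\log(1/\alpha)},$$
which is sublinear for fixed $\alpha$. Cost may be measured in observations read or in arithmetic operations. For fixed $\alpha$ and polynomially small jumps, we also find the minimax delay, with exact constants, when only a slowly vanishing fraction of the data may be read.

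## 1 Introduction

We study the amount of work needed to monitor a univariate stream for a change in its mean. A monitoring procedure spends most of its life waiting, so the relevant quantity is the work done before the change. A procedure can save work by ignoring observations, but then it may notice the change late. Our aim is to describe this trade-off when neither mean is known, so that the time scale on which the change becomes visible is also unknown.

**Assumption 1.** The variables $X_1,X_2,\ldots$ are independent, with unknown means $f_i$. For a known $\sigma>0$, $\mathbb E e^{\lambda(X_i-f_i)}\le e^{\lambda^2\sigma^2/2}$ for all $i$ and all $\lambda\in\mathbb R$.

**Assumption 2.** Either the means are constant, or $f_1=\cdots=f_\Delta\ne f_{\Delta+1}=f_{\Delta+2}=\cdots$ with $\kappa=|f_{\Delta+1}-f_\Delta|\le2\sigma$.

We write $\mathbb P_\infty$ and $\mathbb P_\Delta$ in the two cases. Our lower bounds use only the *Gaussian model*, in which $X_i\sim N(f_i,\sigma^2)$, the pre-change mean is zero, and the post-change mean is $\kappa\in(0,\sigma]$. There we write $\mathbb P_{\Delta,\kappa}$.

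Yu et al. (2020) bound the Orlicz $\psi_2$-norm of the uncentred $X_i$ by $\sigma$. By Jensen's inequality this gives $|f_i|\le\sigma\sqrt{\log2}$, so the restriction $\kappa\le2\sigma$ is already part of their model. Up to multiplying $\sigma$ by absolute constants, their model is contained in ours and contains the Gaussian model.

Their Theorem 1 gives a stopping time $\widehat t$ and constants $C_d,C_{\rm SNR}$ such that
$$\mathbb P_\infty(\widehat t<\infty)\le\alpha,\tag{1}$$
$$\mathbb P_\Delta\Big\{\Delta<\widehat t\le\Delta+C_d\frac{\sigma^2\log(\Delta/\alpha)}{\kappa^2}\Big\}\ge1-\alpha\quad\text{whenever}\quad\frac{\Delta\kappa^2}{\sigma^2}\ge C_{\rm SNR}\log\frac\Delta\alpha.\tag{2}$$
Their fastest algorithm with this guarantee uses order $n\log n$ operations over $n$ steps. They remark that, with unknown means, they neither know of nor expect a provably valid method of linear cost. To find the true cost of (1) and (2), we let a procedure choose which observations it reads.

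**Definition 1.** At each time $t$, a *procedure* may read some of $X_1,\ldots,X_t$, one after another, and may then stop and declare a change. Every decision is a measurable function of the time, the values already read, and an independent random seed. The procedure is *live* if at time $t$ it can read only $X_t$. An unrestricted procedure is said to have *recall*. If $N_n$ is the number of distinct observations read by time $n$, the *cost* is
$$\mathcal C_n=\mathbb E_\infty(N_n\mid\widehat t>n).$$

Every reading takes an operation, so a lower bound on $\mathcal C_n$ is a lower bound on running time. For $n\ge16$ put
$$\psi(n)=\frac{\log\log n+\log(1/\alpha)}{\log n+\log(1/\alpha)}.$$
Throughout, $\alpha\le1/4$. Our contributions are as follows.

- We construct a live procedure that satisfies (1) and (2) with $O\{n\psi(n)\}$ expected readings and operations (Theorem 1).
- We prove that (1) and (2) force $\mathcal C_n\gtrsim n\psi(n)$ for all $n\gtrsim\log(1/\alpha)$. This holds for any values of $C_d$ and $C_{\rm SNR}$, even with recall and in the Gaussian model (Theorem 4). The term $\log\log n$ is the price of not knowing $\kappa$.
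- We find the minimax delay under a budget $\mathcal C_n\le n\rho(n)$, where $\rho$ decreases to zero and is slowly varying. Here $\alpha$ is fixed and $\Delta^{-b}\le\kappa/\sigma\le\Delta^{-a}$ with $0<a<b<1/2$. Let
$$D_1=\frac{2\sigma^2}{\kappa^2}\log\frac{\Delta\kappa^2}{\sigma^2},\qquad D_2=\frac{2\sigma^2}{\kappa^2}\,\frac{\log\log(\sigma/\kappa)}{\rho(\Delta)}.\tag{3}$$
To first order, the best high-probability delay bound over this range is $D_1+D_2$ for live procedures and $\max(D_1,D_2)$ with recall (Theorems 3 and 5).

Section 2 presents the algorithm and its guarantees. Section 3 gives the lower bounds, and Section 4 discusses their scope. Proofs are in the Appendices.

### 1.1 Relevant literature

Several faster implementations have followed Yu et al. (2020). Romano et al. (2023) compute the maximal CUSUM statistic exactly in $O(\log t)$ expected operations at time $t$. Ward et al. (2023) reduce this to a cost that is constant per step in experiments. Moen (2025) proves a guarantee of the form (1)–(2) with logarithmic update and storage costs. Chen et al. (2022) obtain constant cost per step, given the pre-change mean and a lower bound on the jump. All these methods read every observation. Sublinear methods for offline problems appear in Lu et al. (2017) and Kovács et al. (2020).

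The closest work concerns detection under sampling constraints. Banerjee and Veeravalli (2013, 2015) show that a fixed fraction of the data may be skipped at no first-order loss. They assume a known pre-change law, and a post-change law that is known or belongs to a family with a least favourable member. For two known laws and a change uniformly located in a horizon $n$, Chandar and Tchamkerten (2018) show that a sampling rate $\omega(1/\log n)$ preserves the optimal delay and that $o(1/\log n)$ does not. See also Ebrahimzadeh and Tchamkerten (2015). Our results show that this threshold moves to $\log\log n/\log n$ when the jump size is unknown, and they give the delay at the threshold with its constant. To our knowledge, both findings are new.

Several ingredients are borrowed. Sparse sampling followed by confirmation stages is the design of Chandar and Tchamkerten (2018). Spacing windows in proportion to their length is standard for scan statistics (Arias-Castro et al., 2005). Iterated logarithms as a price of unknown scale go back to Farrell (1964), and mixtures over scales give such lower bounds in offline change point testing (Liu et al., 2021). In those problems the iterated logarithm comes from the error constraint, whereas here it comes from the budget.

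We claim no novelty for the full-data term $D_1$, whose lower bound follows the change-of-measure argument of Lai (1998). Related logarithmic terms appear in Gafni et al. (2026) and Saha and Ramdas (2026).

## 2 Detection delay and cost controls

The procedure always reads the observations at deterministic times $1=g_1<g_2<\cdots$. We call these observations *scouts*, and write $s(n)$ for the number of scouts up to time $n$. Other observations are read only when the scouts suggest a change.

Fix an integer $K\ge10$ and put $\varepsilon=1/K$. For each scale $j\ge1$ define
$$\theta_j=\frac{2\sigma}{(1+\varepsilon)^j},\qquad H_j=K^2\log\frac8\alpha+(1+\varepsilon)\log j,$$
$$h_j=\Big\lceil\frac{2(1+\varepsilon)\sigma^2H_j}{K(1-2\varepsilon)^2\theta_j^2}\Big\rceil,\qquad w_j=Kh_j.$$

**Definition 2.** For $j\ge1$ and $i\ge4K^2$, *test $(j,i)$* has stages $k=0,\ldots,k_{j,i}$, where $k_{j,i}=1+\lceil(1+\varepsilon)\log(i)/H_j\rceil$. Put $\tau=g_{(i+K)h_j}$ in the live version and $\tau=g_{(i+1)h_j}$ in the recall version. Let $B$ be the average of the first $ih_j$ scouts, and set
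$$Z_0=\frac1{w_j}\sum_{r=ih_j+1}^{ih_j+w_j}X_{g_r}-B,\qquad Z_k=\frac1{kw_j}\sum_{l=\tau+1}^{\tau+kw_j}X_l-B\quad(k\ge1).$$
Stage $k$ *passes* if $|Z_k|\ge(1-2\varepsilon)\theta_j$.

> **Algorithm 1.** Online change point detection via scouts.
>
> INPUT: $\sigma$, $\alpha$, $K$ and the times $\{g_r\}$.
>
> 1. Read every scout as it arrives.
> 2. At time $g_{(i+K)h_j}$, open test $(j,i)$.
> 3. Run the stages of each open test in order, reading the observations required by its current stage as soon as they are available. Drop the test when a stage fails.
>
> OUTPUT: the first time $\widehat t$ at which some test has passed all its stages.

Stage 0 costs about $2\sigma^2\theta_j^{-2}\log j$ scouts when $j$ is large. This is far too little evidence for an alarm, but it makes the wasted confirmations summable over the scales.

### 2.1 Analysis of Algorithm 1

In counting operations, we charge one unit for a reading, a memory access, a comparison, or a real arithmetic operation, including rounding and logarithms. The procedure names the next time at which it will act, and is idle until then.

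**Theorem 1.** *There are absolute constants $C$ and $C_d<C_{\rm SNR}$ with the following property. Let $\alpha\in(0,1/4]$, and run the live version of Algorithm 1 with $K=10$ and*
$$g_{r+1}=g_r+\lceil1/\psi(g_r\vee16)\rceil.$$
*Under Assumptions 1 and 2, it satisfies (1) and (2), and $\mathcal C_n\le Cn\psi(n)$ for all $n\ge256$. The same bound holds for the expected number of operations up to time $n$ under $\mathbb P_\infty$, given $\widehat t>n$.*

Theorem 1 is a consequence of the following bounds, which hold for any scout times.

**Proposition 2.** *Let Assumptions 1 and 2 hold and $\alpha\in(0,1/4]$. Both versions of Algorithm 1 have the following properties.*

*(a) $\mathbb P_\infty(\widehat t<\infty)\le\alpha/2$ and $\mathbb P_\Delta(\widehat t\le\Delta)\le\alpha/2$.*

*(b) $\mathcal C_n\le(1+\varepsilon)s(n)$. If each $g_{r+1}$ is computed in $O(1)$ operations, the corresponding expected number of operations is at most $C_Ks(n)$, where $C_K$ depends only on $K$.*

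*(c) Put*
$$W=\frac{2(1+16\varepsilon)\sigma^2}{\kappa^2}\Big\{\log\log\frac{2e\sigma}\kappa+2K^2\log\frac8\alpha\Big\},\qquad V=2W+(1+16\varepsilon)D_1.$$
*Suppose that $g_{r+1}-g_r\le G$ whenever $g_r\le2\Delta$, and that $4KGW\le\Delta$. Then, with $\mathbb P_\Delta$-probability at least $1-\frac\alpha2\{1\vee\log(\sigma/\kappa)\}^{-\varepsilon^2}$,*
$$\widehat t-\Delta\le\begin{cases}GW+V&\text{in the live version},\\ \max(GW,\ \varepsilon GW+V)&\text{in the recall version}.\end{cases}$$

### 2.2 Variations of Algorithm 1

The scout times can also be chosen to meet a prescribed budget.

**Assumption 3.** The numbers $\alpha\in(0,1/4]$ and $0<a<b<1/2$ are fixed. The function $\rho:\mathbb N\to(0,1]$ is non-increasing, with $\rho(n)\to0$ and $\rho(2n)/\rho(n)\to1$.

Write $\mathcal K_\Delta=[\sigma\Delta^{-b},\sigma\Delta^{-a}]$. With $D_1$ and $D_2$ as in (3), set
$$D(\Delta,\kappa)=\begin{cases}D_1+D_2&\text{for the class of live procedures},\\ \max(D_1,D_2)&\text{for the class of procedures with recall}.\end{cases}$$

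**Theorem 3.** *Let Assumption 3 hold and $\eta>0$. Each of the two classes contains a procedure which, uniformly over the laws in Assumptions 1 and 2, satisfies (1), has $\mathcal C_n\le n\rho(n)$ for all large $n$, and has*
$$\lim_{\Delta\to\infty}\ \sup_{\kappa\in\mathcal K_\Delta}\mathbb P_\Delta\{\widehat t>\Delta+(1+\eta)D(\Delta,\kappa)\}=0.$$

**Remark 1.** If $\kappa$ is known, one can use the single scale $\theta_1=\kappa$, and the iterated logarithm disappears from $W$. The proof of Theorem 1 then works with $\log(1/\alpha)/\log(n/\alpha)$ in place of $\psi(n)$. For fixed $\alpha$, the cost becomes $O(n/\log n)$.

### 2.3 Practical and computational issues

The algorithm keeps the running sum of the scouts. For each scale with $h_j\le s(n)$, it stores the last $K+1$ values of this sum at multiples of $h_j$. Stage 0 then takes $O(1)$ operations, and a later stage takes $O(1)$ operations per observation that it reads.

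It must also find the scales that are due without inspecting them all. For each scale in use, and for the first unused one, store the scout count at which it is next due. Also store the minimum of these counts over that scale and all larger ones. When a scout arrives, walk up the scales while this minimum equals the current count, and update the minima on the way back. This takes $O(j)$ operations if $j$ is the largest scale due, and $O(1)$ if none is due.

The constants were chosen to keep the proofs short and would need calibration in applications.

## 3 Optimality

### 3.1 A lower bound on the cost

The cost in Theorem 1 has the optimal order in both $n$ and $\alpha$.

**Theorem 4.** *For all $C_d,C_{\rm SNR}>0$ there are $c,n_0>0$ with the following property. If $\alpha\in(0,1/4]$ and a procedure, possibly with recall, satisfies (1) and (2) in the Gaussian model, then in that model*
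$$\mathcal C_n\ge c\,n\,\psi(n)\qquad\text{for all }n\ge n_0\log(1/\alpha).$$

The idea is as follows, with $\sigma=1$. To detect a jump $\kappa_j$ at $x$, the procedure must read many observations in a window of length about $\kappa_j^{-2}\log n$ after $x$. Consider $J$ widely separated jump sizes, with $\log J\sim\log\log n$. Until the procedure has read about $2\kappa_j^{-2}\log J$ observations in the $j$th window for some $j$, it cannot distinguish a mixture of these alternatives from the null.

It must therefore read that many even under the null. Most times $x$ are then followed by some window in which the readings have density $\gtrsim\log\log n/\log n$. A covering argument turns this into a bound on the overall density.

### 3.2 A lower bound on the detection delay

The same argument shows that the constants in Theorem 3 are exact.

**Theorem 5.** *Let Assumption 3 hold and $\eta\in(0,1)$. Consider a procedure in either class which, in the Gaussian model, satisfies (1) and $\mathcal C_n\le n\rho(n)$ for all large $n$. With $D$ corresponding to that class,*
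$$\limsup_{\Delta\to\infty}\ \sup_{\kappa\in\mathcal K_\Delta}\mathbb P_{\Delta,\kappa}\{\widehat t>\Delta+(1-\eta)D(\Delta,\kappa)\}\ge(1-\alpha)\eta.$$

For example, let $\rho(n)=r\log\log n/\log n$ for large $n$, and write $\kappa=\sigma\Delta^{-\gamma}$. In units of $2\sigma^2\kappa^{-2}\log\Delta$, the delay $D$ is asymptotically $1-2\gamma+1/r$ for live procedures and $\max(1-2\gamma,1/r)$ with recall. A live procedure thus suffers a first-order loss for every finite $r$. With recall, $r=1$ already gives the full-data delay.

Both theorems use a finite-sample inequality.

**Proposition 6.** *Consider a procedure satisfying (1) in the Gaussian model with $\sigma=1$. Let $J\ge2$ be an integer, and let $q\ge2$, $\delta\in(0,1)$, $U>0$ and $\kappa_1\in(0,1]$. Let $v_1,\ldots,v_J\ge0$ be integers. For $j\le J$ put*
$$m=2(1-\delta)\log J,\qquad\kappa_j=\kappa_1q^{1-j},\qquad u_j=\lceil U/\kappa_j^2\rceil,\qquad I_j=(m+\kappa_j^2v_j)/2.$$
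*Let $d_j=u_j+v_j$ in the live class and $d_j=\max(u_j,v_j)$ in the recall class. Let $\mathcal X$ be a non-empty set of positive integers with $x+d_j\le n$ for all $x\in\mathcal X$ and $j\le J$. Then, for any $y_j>I_j$,*
$$\max_{x\in\mathcal X,\,j\le J}\mathbb P_{x,\kappa_j}(\widehat t>x+d_j)\ge(1-\alpha)\Big\{1-\frac{(U+1)\mathcal C_n}{m|\mathcal X|}\Big\}-R,$$
*where*
$$R=4J^{-\delta^3/2}+\frac{\sqrt m}q+\max_{j\le J}\Big\{\frac{e^{y_j}d_j}{|\mathcal X|}+\frac{2I_j}{(y_j-I_j)^2}\Big\}.$$

## 4 Discussion

For fixed $\alpha$, the guarantee of Yu et al. (2020) costs $\Theta(n\log\log n/\log n)$ operations. Their $n\log n$ algorithm can therefore be improved by a factor of order $\log^2n/\log\log n$, and by no more.

The cost is an expectation before the change, and we do not bound the work at each single step. A bound on $\kappa/\sigma$ is essential, since very large jumps would have to be caught within one step. The exact constants are proved only for fixed $\alpha$ and polynomially small jumps, in the worst case over a range of jump sizes. Finding them near the signal-to-noise boundary, where estimating the pre-change mean also matters, remains open.

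## Appendix A. Auxiliary inequalities

Below, $\zeta$ is a standard normal vector of the appropriate dimension, and $e_j$ is the $j$th coordinate vector.

**Lemma 7.** *Let $B_1,\ldots,B_J$ be disjoint sets of indices and $n_1,\ldots,n_J\ge0$ integers. Let $\mathcal E$ be an event determined by the run of a procedure up to a fixed time. Suppose that on $\mathcal E$ at most $n_k$ observations of $B_k$ are read by that time, for every $k$. Under $\mathbb Q_\beta$, let the observations be independent normals with unit variance, mean $\beta_k$ on $B_k$, and mean zero elsewhere. Then there is $\varphi:\mathbb R^J\to[0,1]$, not depending on $\beta$, such that*
$$\mathbb Q_\beta(\mathcal E)=\mathbb E\varphi\big(\zeta+(\beta_k\sqrt{n_k})_{k\le J}\big).$$

*Proof.* For each $k$, draw a list of $n_k$ independent $N(\beta_k,1)$ variables. Simulate the procedure, answering each request for a new index in $B_k$ with the next entry of list $k$. Answer other new requests with fresh $N(0,1)$ variables. Abort if an entry is requested from an exhausted list.

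In the true run, a newly requested observation in $B_k$ is $N(\beta_k,1)$ conditionally on the past of the run. The simulation therefore has the correct law until it aborts, and a run that would cause an abort is not in $\mathcal E$. So $\mathbb Q_\beta(\mathcal E)$ is the expectation of a fixed $[0,1]$-valued function of the lists.

The list sums divided by $\sqrt{n_k}$ are sufficient for $\beta$, and conditioning on them gives $\varphi$. If $n_k=0$, then $\varphi$ ignores coordinate $k$. ∎

**Lemma 8.** *If $\delta\in(0,1)$ and $\mu_j^2\le2(1-\delta)\log J$ for all $j\le J$, then every measurable $\varphi:\mathbb R^J\to[0,1]$ satisfies*
$$\frac1J\sum_{j=1}^J\mathbb E\varphi(\zeta+\mu_je_j)\ge\mathbb E\varphi(\zeta)-4J^{-\delta^3/2}.$$

*Proof.* The likelihood ratio of the mixture is the average $\bar\xi$ of the independent mean-one variables $\xi_j=\exp(\mu_j\zeta_j-\mu_j^2/2)$. For $p=1+\delta$,
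$$\mathbb E|\xi_j-1|^p\le2^p\,\mathbb E\xi_j^p=2^pe^{p(p-1)\mu_j^2/2}\le4J^{\delta-\delta^3}.$$
The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum Y_j|^p\le2\sum\mathbb E|Y_j|^p$ for independent centred $Y_j$ and $1\le p\le2$. Hence $\mathbb E|\bar\xi-1|^p\le8J^{-\delta^3}$. The total variation distance $\frac12\mathbb E|\bar\xi-1|$ is therefore at most $4J^{-\delta^3/2}$. ∎

The last lemma is the discrete one-sided maximal inequality of Hardy, Littlewood and Riesz. Its constant is one, which matters for Theorem 5.

**Lemma 9.** *Let $Q\subset\mathbb N$ be finite and $\lambda>0$. At most $|Q|/\lambda$ integers $x\ge0$ satisfy $|Q\cap(x,x+u]|>\lambda u$ for some integer $u\ge1$.*

*Proof.* Choose the smallest such $x_1$, with a corresponding length $u_1$. Then choose the smallest such $x_2\ge x_1+u_1$, and continue. The intervals $[x_r,x_r+u_r)$ cover all the integers in question. The intervals $(x_r,x_r+u_r]$ are disjoint, so $\lambda\sum_ru_r\le|Q|$. ∎

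## Appendix B. Proofs of the main results

By rescaling, we take $\sigma=1$.

### Proof of Proposition 2

We regard every $Z_k$ as defined on the whole sequence, whether or not the algorithm computes it. No independence between stages or tests is used.

**Step 1: tail bounds.** Since $H_j\ge3K^2$ and $i\ge4K^2$,
$$K^2k_{j,i}\le2K^2+\log i\le i.$$
For $k\le k_{j,i}$ put $k'=k\vee1$, so that $ih_j\ge Kk'w_j$. The two averages in $Z_k$ use disjoint observations. Thus $Z_k-\mathbb EZ_k$ is sub-Gaussian with variance factor
$$\frac1{k'w_j}+\frac1{ih_j}\le\frac{1+\varepsilon}{k'w_j}\le\frac{(1-2\varepsilon)^2\theta_j^2}{2k'H_j}.$$
For either sign and any $y>0$, it follows that
$$\mathbb P\{\pm(Z_k-\mathbb EZ_k)\ge y\}\le\exp\Big\{-\frac{k'H_jy^2}{(1-2\varepsilon)^2\theta_j^2}\Big\}.\tag{4}$$
In particular, a stage whose observations share one mean passes with probability at most $2e^{-k'H_j}$.

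**Step 2: false alarms.** A false alarm requires the last stage of some test to pass on observations with a common mean. We have $k_{j,i}H_j\ge H_j+(1+\varepsilon)\log i$ and $\sum_{i\ge1}i^{-1-\varepsilon}\le K+1$. Both probabilities in (a) are therefore at most
$$2(K+1)^2(\alpha/8)^{K^2}\le\alpha/2.$$

**Step 3: cost.** Stage $k+1$ makes at most $w_j$ readings and is run only if stage $k$ passes. Under $\mathbb P_\infty$, the expected number of readings made by test $(j,i)$ after stage 0 is at most
$$2w_j\Big(e^{-H_j}+\sum_{k\ge1}e^{-kH_j}\Big)\le5w_je^{-H_j}.$$
At most $s(n)/h_j$ tests of scale $j$ open by time $n$. Let $N_n'$ count, with multiplicity, the readings made after stage 0 by all tests opened by then. We get
$$\mathbb E_\infty N_n'\le5Ks(n)\sum_je^{-H_j}\le5K(K+1)32^{-K^2}s(n)\le\varepsilon s(n)/2.$$
As $N_n\le s(n)+N_n'$ and $\mathbb P_\infty(\widehat t>n)\ge1/2$, this gives $\mathcal C_n\le(1+\varepsilon)s(n)$.

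By Section 2.3, the number of operations is $O\{s(n)+s(n)\sum_jj/h_j+N_n'\}$. Since $h_j\ge\theta_j^{-2}$, the series is bounded by a constant depending only on $K$. This proves (b).

**Step 4: choice of a test.** Let $j\ge1$ be smallest with $\theta_j\le\kappa$. Then
$$\kappa\le(1+\varepsilon)\theta_j,\qquad1\vee\log(1/\kappa)\le j\le2K\log(2e/\kappa).$$
The number inside the ceiling defining $h_j$ exceeds $K$, so rounding increases it by a factor of at most $1+\varepsilon$. Using $\varepsilon\le1/10$,
$$w_j\le\frac{2(1+\varepsilon)^4H_j}{(1-2\varepsilon)^2\kappa^2}\le\frac{2(1+13\varepsilon)H_j}{\kappa^2}\le W.\tag{5}$$

Put $s=s(\Delta)$ and $i=\lfloor s/h_j\rfloor$. Since $\Delta+1\le g_{s+1}\le1+sG$, we have $s\ge\Delta/G\ge4KW\ge4K^2h_j$. So test $(j,i)$ exists. Also $i\le\Delta/h_j\le\Delta\kappa^2$, and (5) gives
$$k_{j,i}w_j\le2w_j+(1+\varepsilon)\frac{w_j}{H_j}\log i\le V.$$

As $GW\le\Delta$, induction gives $g_{s+r}\le\Delta+rG$ for integers $0\le r\le W$. The test thus opens by time $\Delta+GW$. Moreover, $\tau\le\Delta+GW$ in the live version and $\tau\le\Delta+\varepsilon GW$ in the recall version. If all stages pass, the test finishes at the later of its opening time and $\tau+k_{j,i}w_j$. This gives the bounds in (c).

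**Step 5: the test passes.** The scouts in $B$ all precede the change. Fewer than $h_j$ of the next $w_j$ scouts do so, and $\tau>\Delta$. Hence $|\mathbb EZ_k|\ge(1-\varepsilon)\theta_j$ at every stage. By (4), stage $k$ fails with probability at most $p^{k'}$, where
$$p=e^{-\varepsilon^2H_j}\le(\alpha/8)j^{-\varepsilon^2}.$$
These probabilities sum to at most $3p$, which proves (c). ∎

### Proof of Theorem 1

On $[16,\infty)$ the function $\psi$ is decreasing, as one sees by differentiating in $\log n$. It also satisfies
$$1/\log n\le\psi(n)\le1,\qquad\psi(n^2)\ge\psi(n)/2.$$
For $n\ge256$ it follows that
$$s(n)\le\sqrt n+1+n\psi(\sqrt n)\le4n\psi(n).$$
Parts (a) and (b) of Proposition 2 now give (1) and the cost bounds.

Suppose that $\Delta\kappa^2\ge C_{\rm SNR}\log(\Delta/\alpha)$. If $C_{\rm SNR}$ is large, then $\Delta\kappa^2\ge1$ and $\Delta\ge30$, so $2e/\kappa\le\Delta$. Consequently,
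$$W\le C_1\kappa^{-2}\{\log\log\Delta+\log(1/\alpha)\}$$
for an absolute constant $C_1$. We may take $G=\lceil1/\psi(2\Delta)\rceil\le4/\psi(\Delta)$. Then $GW\le4C_1\kappa^{-2}\log(\Delta/\alpha)$, and $40GW\le\Delta$ once $C_{\rm SNR}\ge160C_1$.

Since $\Delta\kappa^2\le4\Delta\le\Delta/\alpha$, we also have $V\le2GW+6\kappa^{-2}\log(\Delta/\alpha)$. Parts (a) and (c) yield (2) with $C_d=12C_1+6$. Finally, enlarge $C_{\rm SNR}$ so that it exceeds $C_d$. ∎

### Proof of Theorem 3

Run Algorithm 1 with $g_{r+1}=g_r+\lceil(1+2\varepsilon)/\rho(g_r)\rceil$. By Assumption 3, $\rho$ is slowly varying. Hence $1/\rho(n)=n^{o(1)}$ and, by Karamata's theorem, $\sum_{t\le n}\rho(t)\sim n\rho(n)$.

The gaps tend to infinity and are $o(g_r)$, so $\sum_{g_r\le t<g_{r+1}}\rho(t)\to1+2\varepsilon$. Therefore $s(n)\sim n\rho(n)/(1+2\varepsilon)$. Proposition 2 gives (1), and $\mathcal C_n\le n\rho(n)$ for large $n$.

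Take $G=\lceil(1+2\varepsilon)/\rho(2\Delta)\rceil$. Uniformly over $\kappa\in\mathcal K_\Delta$,
$$GW\sim(1+2\varepsilon)(1+16\varepsilon)D_2=o(\Delta),\qquad V\sim(1+16\varepsilon)D_1.$$
So Proposition 2(c) applies for large $\Delta$, and its exceptional probability tends to zero. In each version, its bound is at most $\{1+O(\varepsilon)+o(1)\}D(\Delta,\kappa)$. It remains to choose $K$ large in terms of $\eta$. ∎

### Proof of Proposition 6

We may assume that $(U+1)\mathcal C_n\le m|\mathcal X|$, since the claim is otherwise trivial. Let $Q$ be the set of indices read by time $n$. Put
$$A_j(x)=(x,x+u_j],\qquad n_j=\lfloor m/\kappa_j^2\rfloor,\qquad\lambda=m/(U+1).$$

**Step 1: few readings follow a typical time.** Call $x$ *crowded* if $|Q\cap A_j(x)|>n_j$ for some $j$. In that case $|Q\cap A_j(x)|>m/\kappa_j^2\ge\lambda u_j$. By Lemma 9, at most $N_n/\lambda$ times are crowded.

Let $\mathcal G_x$ be the event that $\widehat t>x$ and $x$ is not crowded. Restricting to $\{\widehat t>n\}$, which has probability at least $1-\alpha$, gives
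$$\frac1{|\mathcal X|}\sum_{x\in\mathcal X}\mathbb P_\infty(\mathcal G_x)\ge(1-\alpha)\Big(1-\frac{\mathcal C_n}{\lambda|\mathcal X|}\Big).\tag{6}$$

**Step 2: the same holds under a change of random scale.** Fix $x$. Let $\widetilde{\mathbb P}_j$ be the Gaussian law with mean $\kappa_j$ on $A_j(x)$ and zero elsewhere. Apply Lemma 7 to $\mathcal G_x$, with $B_k=A_k(x)\setminus A_{k-1}(x)$ and $A_0(x)=\emptyset$. It gives a single function $\varphi$ such that
$$\mathbb P_\infty(\mathcal G_x)=\mathbb E\varphi(\zeta),\qquad\widetilde{\mathbb P}_j(\mathcal G_x)=\mathbb E\varphi(\zeta+\mu^{(j)}),\qquad\mu_k^{(j)}=\kappa_j\sqrt{n_k}\,\mathbf 1\{k\le j\}.$$
Put $\mu_j=\kappa_j\sqrt{n_j}\le\sqrt m$. Then
$$\|\mu^{(j)}-\mu_je_j\|^2\le m\sum_{r\ge1}q^{-2r}\le\frac{4m}{3q^2}.$$
Two normal laws with identity covariance differ in total variation by at most half the distance between their means. Together with Lemma 8, this gives
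$$\frac1J\sum_{j=1}^J\widetilde{\mathbb P}_j(\mathcal G_x)\ge\mathbb P_\infty(\mathcal G_x)-4J^{-\delta^3/2}-\frac{\sqrt m}q.\tag{7}$$

Let $\mathcal F_{x,j}$ be the event that $\widehat t>x$ and at most $n_j$ observations of $A_j(x)$ are read by time $x+u_j$. It contains $\mathcal G_x$. It is determined by time $x+u_j$, and up to that time $\widetilde{\mathbb P}_j$ agrees with $\mathbb P_{x,\kappa_j}$. Thus
$$\mathbb P_{x,\kappa_j}(\mathcal F_{x,j})\ge\widetilde{\mathbb P}_j(\mathcal G_x).\tag{8}$$

**Step 3: so few readings cannot support an alarm.** On $\mathcal F_{x,j}$, at most $n_j+v_j$ observations of $(x,x+d_j]$ are read by time $x+d_j$. Indeed, a live procedure reads at most $v_j$ more between times $x+u_j$ and $x+d_j$. With recall, either $d_j=u_j$, or the window contains only $v_j$ observations.

Let $\mathcal E_{x,j}=\mathcal F_{x,j}\cap\{\widehat t\le x+d_j\}$. This event does not depend on observations after $x+d_j$. Lemma 7, with the single block $(x,x+d_j]$, gives a function $\varphi$ and a number $\mu$ with $\mu^2\le2I_j$ such that
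$$\mathbb P_\infty(\mathcal E_{x,j})=\mathbb E\varphi(\zeta),\qquad\mathbb P_{x,\kappa_j}(\mathcal E_{x,j})=\mathbb E\varphi(\zeta+\mu).$$
Under $N(\mu,1)$, the log-likelihood ratio against $N(0,1)$ has mean at most $I_j$ and variance at most $2I_j$. Split according to whether it exceeds $y_j$, and use Chebyshev's inequality:
$$\mathbb P_{x,\kappa_j}(\mathcal E_{x,j})\le e^{y_j}\mathbb P_\infty(x<\widehat t\le x+d_j)+\frac{2I_j}{(y_j-I_j)^2}.\tag{9}$$

Finally, $\sum_x\mathbb P_\infty(x<\widehat t\le x+d_j)\le d_j$, and
$$\mathbb P_{x,\kappa_j}(\widehat t>x+d_j)\ge\mathbb P_{x,\kappa_j}(\mathcal F_{x,j})-\mathbb P_{x,\kappa_j}(\mathcal E_{x,j}).$$
Averaging over $x$ and $j$ and applying (6)–(9) proves the claim. ∎

### Proof of Theorem 4

Write $L=\log n$ and $\ell=\log(1/\alpha)>1$. Since $n\ge n_0\ell\ge n_0$, we may assume that $n$ is large in terms of $C_d$ and $C_{\rm SNR}$.

**Case 1: $\ell\le\log L$.** Apply Proposition 6 with
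$$q=L,\qquad\kappa_j=L^{-j},\qquad J=\Big\lfloor\frac L{8\log L}\Big\rfloor,\qquad\delta=\frac12,$$
$$U=2C_dL,\qquad v_j=0,\qquad y_j=\frac L2,\qquad\mathcal X=\mathbb N\cap(n/4,n/2].$$
Then $m\sim\log L$, $\kappa_j^2\ge n^{-1/4}$ and $d_j\le n^{1/4+o(1)}$. So $R\to0$, and $R$ does not depend on $\alpha$.

For $x\in\mathcal X$ we have $\log(x/\alpha)\le2L$ and $x\kappa_j^2\ge n^{3/4}/4\ge2C_{\rm SNR}L$. Thus (2) gives $\mathbb P_{x,\kappa_j}(\widehat t>x+d_j)\le\alpha$. As $\alpha/(1-\alpha)\le1/3$, Proposition 6 yields
$$\mathcal C_n\ge\frac{m|\mathcal X|}{2(U+1)}$$
for large $n$. This proves the claim, because $\psi(n)\le2\log(L)/L$.

**Case 2: $\ell>\log L$.** Take $\kappa=1$ and $d=\lceil C_d\log(n/\alpha)\rceil$. If $n_0$ is large, then $\ell\ge4$, $d\le n/8$, and $x\ge C_{\rm SNR}\log(x/\alpha)$ for all $x\in[n/2,n]$.

There are at least $n/(4d)$ disjoint windows $(x,x+d]$ with $n/2\le x\le n-d$. Under $\mathbb P_\infty$, given $\widehat t>n$, one of them contains on average at most $4d\mathcal C_n/n$ of the indices read by time $n$. Fix this window and put $M=8d\mathcal C_n/n$.

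Let $\mathcal E$ be the event that $\widehat t>x+d$ and at most $M$ observations of the window are read by time $x+d$. Markov's inequality gives $\mathbb P_\infty(\mathcal E)\ge3/8$, while (2) gives $\mathbb P_{x,1}(\mathcal E)\le\alpha$. By Lemma 7 and the Cauchy–Schwarz inequality, with $\mu^2=\lfloor M\rfloor$,
$$\frac9{64}\le\{\mathbb E\varphi(\zeta)\}^2\le e^{\mu^2}\,\mathbb E\varphi(\zeta+\mu)\le e^M\alpha.$$
Hence $M\ge\ell-2\ge\ell/2$, and $\mathcal C_n\ge n\ell/(16d)$. The claim follows from $d\le(C_d+1)\log(n/\alpha)$ and $\psi(n)\le2\ell/\log(n/\alpha)$. ∎

### Proof of Theorem 5

Fix $\delta\in(0,\eta)$ and write $L=\log n$. Apply Proposition 6 with $\mathcal X=\mathbb N\cap[n/L,\,n-n/L]$ and
$$q=L,\qquad\kappa_j=n^{-a}L^{-j},\qquad J=\Big\lfloor\frac{(b-a)L}{2\log L}\Big\rfloor,\qquad U=\frac{2(1-\eta)\log L}{\rho(n)},$$
$$v_j=\big\lceil2(1-\eta)\kappa_j^{-2}\log(n\kappa_j^2)\big\rceil,\qquad y_j=(1-\eta/2)\log(n\kappa_j^2).$$
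The following statements hold for large $n$, uniformly over $x\in\mathcal X$ and $j\le J$.

First, $n^{-(a+b)/2}\le\kappa_j\le n^{-a}$, so $\kappa_j\in\mathcal K_x$. Also $d_j\le\kappa_j^{-2}n^{o(1)}\le n/L$, so $x+d_j\le n$. Since $x\le n$, $\rho(x)\ge\rho(n)$ and $\log\log(1/\kappa_j)\le\log L$, we have
$$d_j\ge(1-\eta)D(x,\kappa_j).$$

Next, $(1-2b)L\le\log(n\kappa_j^2)\le L$ and $I_j=(1-\eta)\log(n\kappa_j^2)+O(\log L)$. Hence $y_j>I_j$, and
$$\frac{2I_j}{(y_j-I_j)^2}=O(1/L),\qquad\frac{e^{y_j}d_j}{|\mathcal X|}\le(n\kappa_j^2)^{-\eta/2}n^{o(1)}\to0.$$
As $J\to\infty$ and $\sqrt m/q\to0$, it follows that $R\to0$.

Finally, $m\sim2(1-\delta)\log L$ and $|\mathcal X|\sim n$, so the budget gives
$$\frac{(U+1)\mathcal C_n}{m|\mathcal X|}\le\frac{1-\eta}{1-\delta}+o(1).$$
Since $\min\mathcal X\to\infty$, the limit superior in the theorem is at least $(1-\alpha)\{1-(1-\eta)/(1-\delta)\}$. Let $\delta\downarrow0$. ∎
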